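# Decentralized Online Optimization with a Nonsmooth Moving Trend: Two Nodes Remove the Dimension from the Leading Noise Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ nodes whose losses mix an adversarial part, of weight $\beta$, with noisy samples of a common trend. The losses are convex and $G$-Lipschitz on a set of diameter at most one in $\mathbb R^d$. Each node sees one subgradient per round, with variance at most $\sigma^2$. The trend may change arbitrarily, provided that its minimizer, like the comparator, travels a distance of at most $D$.

For $n\ge2$, known parameters, bounded graph diameter and long horizons, we obtain dynamic regret
$$\mathcal O\big(\sigma\sqrt{nT(1+D)}\big)+\tilde{\mathcal O}\big(nG\,d^{1/4}\sqrt{\beta T(1+D)}\big)+\tilde{\mathcal O}\big(nG\sqrt d\,T^{1/3}(1+D)^{2/3}\big).$$
The first term is the same on every connected graph and is optimal up to a constant. The second is optimal up to logarithms when $\beta\le\min\{1/2,d^{-1/2}\}$.

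Communication here does more than average the noise. Suppose that $\sigma$ is small compared with $G$ and that the adversary sees the predictions. Then a single node pays an extra factor $\sqrt d$ in the first term, and so does any method that computes a common prediction from averaged subgradients alone. Our algorithm avoids this factor by multiplying subgradients from different nodes. We give an efficient version only for $\beta=D=0$.

## 1 Notations and assumptions

We use the loss model of [DOO, 2018]. The regret of an algorithm $A$ is
$$\mathcal R_T^A=\mathbb E\sum_{i=1}^n\sum_{t=1}^T\big(f_{i,t}(x_{i,t};\xi_{i,t})-f_{i,t}(x_t^*;\xi_{i,t})\big),$$
where
$$f_{i,t}(x;\xi)=\beta g_{i,t}(x)+(1-\beta)h_t(x;\xi),\qquad 0\le\beta<1.$$
Predictions and comparators lie in a compact convex set $\mathcal X\subset\mathbb R^d$ that contains $0$ and has diameter at most $1$. The comparator satisfies $\sum_{t<T}\|x_{t+1}^*-x_t^*\|\le D$.

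Round $t$ has four stages.

1. Each node $i$ predicts $x_{i,t}$.
2. The adversary chooses $g_{i,t}$, $h_t$, $x_t^*$ and distributions $\mathcal D_{i,t}$. It may use a private random seed and all predictions so far, but it does not see the samples.
3. The samples $\xi_{i,t}\sim\mathcal D_{i,t}$ are drawn independently. Node $i$ observes only the subgradient $\nabla f_{i,t}(x_{i,t};\xi_{i,t})$, where $\nabla$ denotes a selection of subgradients.
4. Neighbors in a connected graph exchange messages once.

An *oblivious* adversary uses only its seed. It can therefore take $x^*_{1:T}$ to be the best admissible sequence in hindsight for the expected losses.

**Assumption 1.** *The following hold almost surely, with $0\le\sigma\le G$.*

- *The functions $g_{i,t}$ and $h_t(\cdot;\xi)$ are convex, and their selected subgradients have norm at most $G$.*
- *The trend $h_t(x)=\mathbb E_{\xi\sim\mathcal D_{i,t}}h_t(x;\xi)$ and its subgradient $\nabla h_t(x)=\mathbb E_{\xi\sim\mathcal D_{i,t}}\nabla h_t(x;\xi)$ do not depend on $i$. Also $\mathbb E_{\xi\sim\mathcal D_{i,t}}\|\nabla h_t(x;\xi)-\nabla h_t(x)\|^2\le\sigma^2$.*
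- *Along with $h_t$, the adversary chooses $z_t\in\arg\min_{\mathcal X}h_t$, and $\sum_{t<T}\|z_{t+1}-z_t\|\le D$.*

Nothing is assumed to be smooth, and consecutive trends need not be close as functions.

Fix a rooted spanning tree of minimum depth. Let $B$ be twice its depth, or $1$ if $n=1$. We write
$$P=1+D,\qquad \ell=\log(eT),\qquad \kappa=\sqrt{\ell(d+\ell)}.$$
The letter $C$ and the symbol $\lesssim$ refer to universal constants. The vector $Z$ is standard Gaussian in $\mathbb R^d$, and $[a]_c$ is the point of $[-c,c]$ nearest to $a$.

## 2 Algorithm

The bound stated in [DOO, 2018] for smooth time-varying trends is $\mathcal O(\sqrt{(1+n\beta)nDT})$. Its proof telescopes $h_t(\bar x_t)-h_t(\bar x_{t+1})$, which is not valid when $h_t$ varies. Theorem 2(b) below shows that the bound itself cannot hold uniformly in $d$. We ask what can be achieved when the trend does vary.

---

**Algorithm 1** CPT: Cross-Product Tracking.

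**Require:** A parameter $\lambda\ge8\kappa^2$.

1. Cut time into blocks of $B$ rounds. The root runs two copies of Algorithm 2, one for odd blocks and one for even blocks.
2. In a block whose copy outputs $y$, every node predicts the projection $x=\Pi_{\mathcal X}(y)$. Let $\mathbf e=(y-x)/\|y-x\|$, or $\mathbf e=0$ if $y=x$.
3. For a set $S$ of nodes, define
$$\mathrm{avg}(S)=\frac12\Big(\mathbf e+\frac1{GB|S|}\sum_{i\in S}\sum_{t\in\text{block}}\nabla f_{i,t}(x;\xi_{i,t})\Big).$$
4. During the next block, sum the subgradients up the tree. The root gives the copy the inputs
$$w=\mathrm{avg}([n]),\qquad v=\mathrm{avg}(\{\text{root}\}),\qquad v'=\mathrm{avg}([n]\setminus\{\text{root}\}),$$
and sends the new prediction down the tree. If $n=1$, it uses $v=v'=w$.

---

**Algorithm 2** The learner at the root.

**Require:** $\lambda$. Set $\gamma=\kappa/\lambda$, $s=\lambda/\sqrt{d+\ell}$, $\Lambda=27\lambda$ and $\Theta=\{\theta:\|\theta\|\le\Lambda\}$. Let $V_0=0$ on $\Theta$ and $V_0=-3\Lambda$ elsewhere.

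**For** $k=1,2,\dots$:

1. Let $\bar V_{k-1}(b)=\mathbb E_ZV_{k-1}(b+sZ)$. Choose $b_k\in\arg\max_b\{\bar V_{k-1}(b)-\|b\|^2/(2\lambda)\}$, and output $y_k=b_k/\lambda$.
2. Receive $w_k,v_k,v_k'$ of norm at most $1$, and define
$$\Delta_k(\theta)=w_k-\Big[\frac{\langle v_k',\theta-b_k\rangle}{4s^2}\Big]_\gamma v_k-\Big[\frac{\langle v_k,\theta-b_k\rangle}{4s^2}\Big]_\gamma v_k'.$$
3. Define
$$U_k(\theta)=V_{k-1}(\theta+\Delta_k(\theta))-\langle\Delta_k(\theta),y_k\rangle,\qquad m_k=\log\frac1{|\Theta|}\int_\Theta e^{U_k(\theta)}d\theta .$$
4. Let $V_k=[U_k-m_k]_{3\Lambda}$ on $\Theta$ and $V_k=-3\Lambda$ elsewhere.

---

Each tree edge carries one vector in each direction per block. The analysis rests on the matrix
$$K_k=\tfrac12\big(v_kv_k'^{\top}+v_k'v_k^{\top}\big).$$
When $v_k$ and $v_k'$ are independent with mean $p$, its mean is $pp^\top$, with no contribution from the noise.

Shifting $V_{k-1}$ by $w_k$ changes its Gaussian average by a second-order term. The two corrections in $\Delta_k$ shrink the Gaussian's covariance by about $K_k$, which cancels the part of this term that is due to $p$. The noise is absorbed by moving the center $b_k$, at a price that does not depend on $d$. For the comparator, the corrections only reweight the expected loss by a factor in $[1-2\gamma,1+2\gamma]$.

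**Theorem 1.** *Let $\sigma_n=\sigma$ for $n\ge2$ and $\sigma_1=\sigma\sqrt{d+\ell}$. Suppose that Assumption 1 holds, $\kappa\beta\le1$ and $T\ge\kappa^3BP$. With*
$$W=\frac{\sigma_n^2}{nBG^2}+\kappa\beta,\qquad \lambda=\sqrt{\frac{TW}{BP}}+8\kappa\Big(\frac T{BP}\Big)^{1/3},$$
*Algorithm 1 satisfies*
$$\mathcal R_T^{CPT}\lesssim\sigma_n\sqrt{nTP}+nG\sqrt{\kappa\beta BTP}+nG\kappa(BP)^{2/3}T^{1/3}.$$

Call an algorithm *averaging* if all nodes predict the same point, and this point is a possibly randomized function of the earlier network averages $\frac1n\sum_i\nabla f_{i,t}(x_{i,t};\xi_{i,t})$.

**Theorem 2.** *Let $\beta\le1/2$ and $T\ge P$. In each case below there is a set $\mathcal X$ on which every algorithm $A$ of the stated kind, randomized or not, suffers the stated regret against some adversary obeying Assumption 1.*

*(a) Every algorithm has $\mathcal R_T^A\gtrsim\sigma\sqrt{nTP}$.*

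*(b) If $\beta>0$ and $T\ge4dP/\min\{1,\beta\sqrt d\}$, every algorithm has*
$$\mathcal R_T^A\gtrsim nG\sqrt{\min\{1,\beta\sqrt d\}\,TP}.$$

*(c) If $n=1$ and $T\ge d^2P$, every algorithm has $\mathcal R_T^A\gtrsim\min\{\sigma\sqrt d,G\}\sqrt{TP}$.*

*(d) If $G\ge4\sigma\sqrt{d/n+\log(24nT)}$, every averaging algorithm has $\mathcal R_T^A\gtrsim\sigma\sqrt{dnTP}$.*

*Parts (a) and (b) use oblivious adversaries and linear losses, and allow unlimited communication. In (c) and (d), the adversary uses the current prediction.*

**Corollary 1.** *Let $\mathcal M_T$ be the minimax regret under Assumption 1, for the worst set $\mathcal X\subset\mathbb R^d$. Put $c_1=d$, $c_n=1$ for $n\ge2$, and*
$$\Gamma=\sqrt{\Big(\min\{c_n\sigma^2,G^2\}+nG^2\min\{\beta\sqrt d,1\}\Big)\,nTP}.$$
*Suppose that $\beta\le1/2$ and $T\ge P\max\{\kappa^3B,d^2\}$. If $\beta>0$, suppose also that $T$ satisfies the condition of Theorem 2(b). Then*
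$$\Gamma\lesssim\mathcal M_T\lesssim\sqrt{B\ell}\;\Gamma+nG\kappa(BP)^{2/3}T^{1/3}.$$
*If moreover $\beta=0$, $n\ge2$, $\sigma>0$ and $T\ge Pn^3B^4(\kappa G/\sigma)^6$, then $\mathcal M_T=\Theta(\sigma\sqrt{nTP})$ on every connected graph.*

For example, take $\beta=0$, $\sigma=G/\sqrt d$ and a long horizon. One node has minimax regret of order $G\sqrt{TP}$. Two linked nodes have *total* regret of order $G\sqrt{TP/d}$.

For a fixed minimizer, the same idea has a simple implementation. Let $v,v'$ be the values of $\mathrm{avg}$ on two disjoint groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Replace Algorithm 2 by $y_1=0$ and
$$Q_k=\lambda I+\gamma\sum_{j\le k}K_j,\qquad y_{k+1}=\arg\min_{y\in\mathcal X}\big\|y-y_k+Q_k^{-1}w_k\big\|_{Q_k}.\tag{1}$$
If $Q_k$ is not positive definite, keep $y_{k+1}=y_k$. Each step needs one linear solve and one projection.

**Theorem 3.** *Suppose that Assumption 1 holds with $\beta=D=0$, and that $n\ge2$. With $\gamma=1/(10\sqrt\ell)$ and $\lambda=\frac{\sigma}{2GB}\sqrt{T/n}+\sqrt\ell$, the variant (1) has regret*
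$$\mathcal R_T\lesssim\sigma\sqrt{nT}+nGBd\,\ell^{3/2}.$$

**Earlier work.** Online gradient descent has regret $\mathcal O(G\sqrt{TP})$ per node [Zinkevich, 2003; Yang et al., 2016]. Yang et al. study the same path length of minimizers, but their bound for noisy subgradients keeps the term $G\sqrt{TP}$ as $\sigma\to0$. The decentralized bound of [Zhao et al., 2019] needs smoothness, and it keeps a term $nG\sqrt{TP}$ in which $G$ includes the gradient of the trend. Without structure on the losses, collaboration does not help with exact gradients [Patel et al., 2023].

The variance-dependent bounds of [Dekel et al., 2012] need a fixed smooth trend. Those of [Sachs et al., 2022] pay for gradient variation, which can be of order $G^2T$ here.

For $\beta=D=0$ on a complete graph, MetaGrad [van Erven and Koolen, 2016] applied to averaged subgradients gives $\tilde{\mathcal O}(\sigma\sqrt{dnT}+nGd)$. Under the condition of Theorem 2(d), no averaging algorithm removes its factor $\sqrt d$. A similar factor appears in offline stochastic cutting planes [Marsden et al., 2025]. For exact subgradients and a fixed minimizer, [Cai et al., 2026] obtain regret $\mathcal O(Gd)$. Minimax small-loss regret for nonsmooth losses against a fixed point is studied in [Sakaue, 2026]. Our $\beta$ term is a small-loss bound of that type. The main contribution here is the noise term and its dependence on having a second sample.

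**Borrowed ideas.** Predicting with an averaged gradient of a dual value function follows the functional Steiner point [Sellke, 2020] and Gaussian smoothing [Abernethy et al., 2014]. Multiplying independent samples to remove a variance bias is the double-sampling device [Baird, 1995]. The vector $\mathbf e$ comes from [Cutkosky and Orabona, 2018], and the interleaved copies come from [Weinberger and Ordentlich, 2002]. Rule (1) modifies the online Newton step [Hazan et al., 2007].

**Limitations.** Algorithm 2 uses exact integration and global maximization, and we claim no running time for it. We do not show that the $T^{1/3}$ term, or the factor $\sqrt B$ in the $\beta$ term, is necessary. We do not know whether Theorem 2(c) and (d) hold against oblivious adversaries.

## Appendix

**Proof to Theorem 1:**

*Proof.* The condition on $T$ gives $\lambda\ge8\kappa^2$, so $\gamma\le1/8$. An incomplete last block costs at most $nGB$, so we sum only over complete blocks.

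Write $x_t$ for the common prediction and $F_t=\frac\beta n\sum_ig_{i,t}+(1-\beta)h_t$. Let $u$ be either of the sequences $x^*$ and $z$, and define
$$X=\mathbb E\sum_t\big(F_t(x_t)-\min_{\mathcal X}F_t\big),\qquad Y(u)=\mathbb E\sum_t\big(F_t(u_t)-\min_{\mathcal X}F_t\big).$$
The regret is $n(X-Y(x^*))$.

Let $\mathcal G_k$ be generated by the adversary's seed and the samples of the blocks before block $k$. The predictions through block $k$ are $\mathcal G_k$-measurable, and hence so are the adversary's choices in that block. Given $\mathcal G_k$, the samples of block $k$ are independent.

In block $k$, let $\bar\nabla=\frac1B\sum_t\nabla F_t(x)$. The input $w$ has conditional mean $p_k=(\bar\nabla+G\mathbf e)/(2G)$ and conditional variance at most
$$\tau^2=\frac{\sigma^2}{4nBG^2}.$$
For $n\ge2$, the inputs $v$ and $v'$ are conditionally independent. Their conditional means are within $\beta$ of $p_k$, because the trend is common to all nodes. Thus Lemma 1 applies to each copy, in case (i) with $\delta=\beta$ if $n\ge2$, and in case (ii) if $n=1$. Since $\kappa\beta\le1$, its quantity $\mathcal V$ satisfies $\mathcal V\lesssim W$.

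Let $\bar u_k$ be the first element of $u$ in block $k$, and let $D_k$ be the length of $u$ within that block. Put
$$a_k=\langle p_k,y-\bar u_k\rangle,\qquad \rho_k=\sum_{t\in\text{block }k}\big(F_t(x)-F_t(u_t)\big).$$
Then
$$2Ga_k=\langle\bar\nabla+G\mathbf e,\,y-\bar u_k\rangle\overset{①}{\ge}\langle\bar\nabla,x-\bar u_k\rangle\overset{②}{\ge}\frac{\rho_k}B-GD_k .$$
① uses $\langle\bar\nabla+G\mathbf e,y-x\rangle\ge0$ and the projection inequality $\langle\mathbf e,x-\bar u_k\rangle\ge0$. ② uses convexity and the Lipschitz bound.

The function $\phi(a)=a-2\gamma|a|$ is increasing, positively homogeneous and $2$-Lipschitz. Hence
$$\phi(\rho_k)\le2GB\phi(a_k)+2GBD_k.$$
Also $\mathbb E\sum_k|\rho_k|\le X+Y(u)$. Each copy makes at most $T/B$ steps, and its comparator has length at most $D$. Lemma 1 therefore gives
$$X-Y(u)\le2\gamma\big(X+Y(u)\big)+\mathcal E,\qquad \mathcal E=CG\Big(BP\lambda+\frac{TW}\lambda+\frac{T\kappa^3}{\lambda^2}\Big).\tag{2}$$

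Since $z_t$ minimizes $h_t$, we have $Y(z)\le\beta GT$. So (2) with $u=z$ gives $X\le2(\beta GT+\mathcal E)$.

If $Y(x^*)>X$, the regret is negative. Otherwise, (2) with $u=x^*$ gives
$$X-Y(x^*)\le4\gamma X+\mathcal E\le\frac{8\kappa\beta GT}{\lambda}+2\mathcal E\lesssim\mathcal E .$$
Our choice of $\lambda$ gives $\mathcal E\lesssim G\sqrt{BPTW}+G\kappa(BP)^{2/3}T^{1/3}$. Multiplying by $n$ proves the theorem. □

**Proof to Theorem 2:**

*Proof.* Use $\lfloor P\rfloor$ independent epochs of length $L=\lfloor T/\lfloor P\rfloor\rfloor$, followed by zero losses. The sequences $x^*$ and $z$ change only between epochs, so each has length at most $D$. Since $\lfloor P\rfloor\sqrt L\ge\sqrt{TP}/2$, it suffices to prove each bound for one epoch, with $L$ in place of $TP$. Outside part (b), we take $g_{i,t}=0$ and may assume $\sigma>0$.

**(a)** Let $\mathcal X=[0,1]$, placed on a coordinate axis, and let $h_t(x;\xi)=\sigma\xi x$. The samples $\xi\in\{\pm1\}$ have mean $\pm\alpha$, where $\alpha=1/(4\sqrt{nL})$ and the sign is drawn uniformly for the epoch. Let $x^*=z$ be the minimizer.

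The two laws of all $nL$ samples have relative entropy at most $3nL\alpha^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. So every prediction has $\mathbb E|x_{i,t}-z|\ge1/4$, and the regret is at least $(1-\beta)nL\sigma\alpha/4\ge\sigma\sqrt{nL}/32$.

**(b)** Let $\mathcal X=[0,d^{-1/2}]^d$ and $\pi=\frac12\min\{1,\beta\sqrt d\}$. There is no sample noise. Independently in each round, the adversary sets $h_t(x)=Gx^{(j)}$ with probability $\pi/d$ for each coordinate $j$, and $h_t=0$ otherwise. Thus we can take $z_t=0$. Let
$$g_{i,t}(x)=-\frac{(1-\beta)G\pi}{\beta d}\sum_{j=1}^dx^{(j)},$$
whose gradient has norm at most $G$.

Each loss $f_{i,t}$ has mean zero and is independent of the current predictions. So the algorithm's expected loss is zero.

Let $N_j$ count the rounds of the epoch that use coordinate $j$. It is binomial with mean $\mu=L\pi/d\ge1$. Its variance is at least $\mu/2$, and its fourth central moment is at most $4\mu^2$. Hölder's inequality gives $\mathbb E(\mu-N_j)^+=\frac12\mathbb E|N_j-\mu|\gtrsim\sqrt\mu$. Against the best point of the epoch, the regret is
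$$\frac{n(1-\beta)G}{\sqrt d}\sum_j\mathbb E(\mu-N_j)^+\gtrsim nG\sqrt{L\pi}.$$

**Common construction for (c) and (d).** For $d=1$, both parts follow from (a), so let $d\ge2$. Let $\mathcal X$ be the ball of radius $1/2$ about $0$. Draw $u$ uniformly from the unit sphere, and put $x^*=z=u/2$.

Given the common prediction $x_t$, let $\omega=(x_t-z)/\|x_t-z\|$, or $\omega=-u$ if $x_t=z$. Then $\langle u,\omega\rangle\le0$. The adversary will draw a vector $p$ such that
$$\langle p,\omega\rangle\ge0,\qquad \mathbb E[p\mid u,x_t]=-\mu u\tag{3}$$
for a fixed $\mu>0$. It sets
$$h_t(x;\xi)=\max\{0,\langle p,x-z\rangle\}+\langle\xi,x\rangle,$$
where $\xi$ has mean zero. The selected subgradient is $p\mathbf 1\{\langle p,x-z\rangle\ge0\}+\xi$.

The trend is minimized at $z$, and the subgradient at $x_t$ is $p+\xi$. By (3), each node's regret in round $t$ is
$$(1-\beta)\,\mu\,\big(\tfrac12-\mathbb E\langle u,x_t\rangle\big).\tag{4}$$

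Suppose that, given $u$, the observations in the epoch are i.i.d., each with relative entropy at most $d/(9L)$ from a fixed reference law. Under the reference law, $x_t$ is independent of $u$. The Donsker–Varadhan inequality and the bound $\mathbb E_ue^{\langle u,a\rangle}\le e^{\|a\|^2/(2d)}$ then give $d\,\mathbb E\langle u,x_t\rangle\le d/9+d/8$. In particular,
$$\mathbb E\langle u,x_t\rangle\le1/4.\tag{5}$$

**(c)** Put $r=\min\{G,\sigma\sqrt d\}/3$ and $\alpha=d/(3\sqrt L)\le1/3$. Let $\mathbb Q_u$ be the law on the unit sphere with density $1-\alpha\langle u,\eta\rangle$ relative to the uniform law. Its mean is $-\alpha u/d$. Its relative entropy from the uniform law is at most its $\chi^2$-divergence, which is $\alpha^2/d=d/(9L)$.

Write $\eta=\sqrt{1-c^2}\,\varphi+c\,\omega$, where $\varphi$ is a unit vector orthogonal to $\omega$. The adversary draws $\varphi$ from its marginal under $\mathbb Q_u$ and sets $p=r\,\mathbb E[\eta\mid\varphi]$. The sample is $\xi=r\eta-p$, with $\eta$ drawn from its conditional law given $\varphi$. The node therefore observes a fixed multiple of a fresh $\eta\sim\mathbb Q_u$, whatever it predicts, and (5) holds.

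Under the uniform law, $c$ is symmetric, is independent of $\varphi$, and has $\mathbb Ec^2=1/d$. Under $\mathbb Q_u$ and given $\varphi$, its law is reweighted in proportion to
$$1-\alpha\sqrt{1-c^2}\,\langle u,\varphi\rangle-\alpha c\,\langle u,\omega\rangle\in[\tfrac12,\tfrac32].$$
Since $\langle u,\omega\rangle\le0$, we get $\mathbb E[c\mid\varphi]\ge0$. This proves (3) with $\mu=r\alpha/d$.

The reweighting also gives $\mathbb E[c^2\mid\varphi]\le3/d$. Hence
$$\mathbb E[\|\xi\|^2\mid\varphi]\le r^2\,\mathbb E[\|\eta-\varphi\|^2\mid\varphi]\le2r^2\,\mathbb E[c^2\mid\varphi]\le\sigma^2 .$$
All selected subgradients have norm at most $2r\le G$, so Assumption 1 holds. By (4) and (5), the regret is at least $L\mu/8=r\sqrt L/24$.

**(d)** Put $\mu=\frac\sigma3\sqrt{d/(nL)}$. Take
$$p=-\mu u+\frac\sigma{\sqrt n}(I-\omega\omega^\top)\zeta,\qquad \xi_i=\sigma\chi_i\,\omega,$$
where $\zeta\in\mathbb R^d$ and $\chi_1,\dots,\chi_n\in\mathbb R$ are fresh independent standard Gaussians. Then (3) holds. For every $\omega$, the average $p+\frac1n\sum_i\xi_i$ has law $N(-\mu u,\sigma^2I/n)$. Its relative entropy from $N(0,\sigma^2I/n)$ is $d/(18L)$, so (5) holds.

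To make the subgradients bounded, let $a=\sqrt{2\log(24nT)}$. Replace $\zeta$ by $0$ when $\|\zeta\|>\sqrt d+a$, and replace $\chi_i$ by $0$ when $|\chi_i|>a$. This preserves (3), the zero mean of $\xi_i$ and the variance bound. The subgradients now have norm at most $2\sigma(\sqrt{d/n}+a)\le G$.

The probability that any replacement occurs is at most $T(1+2n)e^{-a^2/2}\le1/8$. Hence $\mathbb E\langle u,x_t\rangle\le3/8$. By (4), the regret is at least $nL\mu/16=\sigma\sqrt{dnL}/48$. □

**Proof to Corollary 1:**

*Proof.* The lower bound is the largest of those in Theorem 2(a)–(c) that apply.

For the upper bound, note that $\kappa\le2\ell\sqrt d$ and $d+\ell\le2\ell d$. If $\kappa\beta>1$, or if $n=1$ and $d\sigma^2>G^2$, then $nG\sqrt{TP}\lesssim\sqrt\ell\,\Gamma$. In these cases let each node run projected online gradient descent, whose regret is $\mathcal O(G\sqrt{TP})$ against every comparator of length at most $D$ [Zinkevich, 2003]. In all other cases use Theorem 1.

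For the last claim, the additional condition on $T$ makes the third term of Theorem 1 at most $\sigma\sqrt{nTP}$. □

**Proof to Theorem 3:**

*Proof.* Fix one copy, which makes $M\le T/B$ steps. Use the $\sigma$-fields and the value $\tau$ from the proof of Theorem 1, so that $\lambda=\tau\sqrt{T/B}+\sqrt\ell$.

All three inputs have conditional mean $p_k$, and $v_k,v_k'$ have conditional variance at most $3\tau^2$. Let $z$ be the fixed minimizer and $r_k=y_k-z$. By convexity, $a_k=\langle p_k,r_k\rangle$ lies in $[0,1]$.

The matrices $K_k-p_kp_k^\top$ are martingale differences. Their Frobenius norms are at most $2$, and at most $\|v_k-p_k\|+\|v'_k-p_k\|$. So their conditional second moments are at most $12\tau^2$. By Lemma 5, with probability at least $1-1/T$, all their partial sums have norm at most $5\sqrt\ell\,\lambda=\lambda/(2\gamma)$. On this event,
$$Q_k\succeq S_k:=\frac\lambda2I+\gamma\sum_{j\le k}p_jp_j^\top\qquad\text{for all }k.$$

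On the same event, the projection in (1) gives
$$\|r_{k+1}\|_{Q_k}^2\le\|r_k\|_{Q_{k-1}}^2+\gamma\langle v_k,r_k\rangle\langle v'_k,r_k\rangle-2\langle w_k,r_k\rangle+\|w_k\|^2_{Q_k^{-1}},$$
and
$$\|w_k\|^2_{Q_k^{-1}}\le2\|p_k\|^2_{S_k^{-1}}+\frac4\lambda\|w_k-p_k\|^2\le\frac2\gamma\log\frac{\det S_k}{\det S_{k-1}}+\frac4\lambda\|w_k-p_k\|^2 .$$
Summing over $k$, we obtain
$$\sum_k\big(2\langle w_k,r_k\rangle-\gamma\langle v_k,r_k\rangle\langle v'_k,r_k\rangle\big)\le\lambda+\frac{2d\ell}\gamma+\frac4\lambda\sum_k\|w_k-p_k\|^2 .$$

Outside the event, the left side is at most $3T$. Its $k$-th term has conditional mean $2a_k-\gamma a_k^2\ge a_k$. Therefore
$$\mathbb E\sum_ka_k\lesssim\tau\sqrt{T/B}+d\ell^{3/2}.$$
A complete block has conditional regret at most $2nGBa_k$, and an incomplete block costs at most $nGB$. Adding the two copies proves the theorem. □

In Lemmas 1–4, Algorithm 2 is run with $\lambda\ge8\kappa^2$ on inputs of norm at most $1$. We use the following facts throughout:
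$$\gamma\le\tfrac18,\qquad s\ge8,\qquad\gamma s=\sqrt\ell,\qquad\|\Delta_k(\theta)\|\le2,\qquad\nabla\bar V_{k-1}(b_k)=y_k,\qquad\|y_k\|\le18 .$$
The gradient identity is the first-order condition for $b_k$. The last bound follows by comparing $b_k$ with $b=0$, which gives $\|b_k\|^2/(2\lambda)\le6\Lambda$. It follows that $|U_k|$ and $|m_k|$ are at most $C\lambda$.

Let $\Theta^+$ be the ball of radius $\Lambda+2$ about $0$. Then $|\Theta^+|\le e^{2d/\Lambda}|\Theta|\le e|\Theta|$. Define
$$\Phi_k=\max_b\Big\{\bar V_k(b)-\frac{\|b\|^2}{2\lambda}\Big\},\qquad N_k(u)=\log\frac1{|\Theta|}\int_{\Theta^+}e^{V_k(\theta)-\langle\theta,u\rangle}d\theta,\qquad H_k=\nabla^2\bar V_{k-1}(b_k).$$

**Lemma 1.** *Run Algorithm 2 for $M\le T$ steps. Let $\|u_k\|\le1$ and $\sum_{k<M}\|u_{k+1}-u_k\|\le D$. Let $\mathbb E_k$ be conditional expectation given a $\sigma$-field that determines $u_k$ and all inputs before step $k$. Put*
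$$p_k=\mathbb E_kw_k,\qquad a_k=\langle p_k,y_k-u_k\rangle,$$
*and suppose that $\mathbb E_k\|w_k-p_k\|^2\le\tau^2$. Consider two cases.*

*(i) For every $k$, the inputs $v_k,v_k'$ are conditionally independent, with conditional means within $\delta$ of $p_k$. Put $\mathcal V=\tau^2+\kappa\delta+\kappa^2\delta^2$.*

*(ii) For every $k$, $v_k=v_k'=w_k$. Put $\mathcal V=(d+\ell)\tau^2$.*

*In either case,*
$$\mathbb E\sum_{k=1}^M\big(a_k-2\gamma|a_k|\big)\lesssim\lambda P+\frac{M\mathcal V}\lambda+\frac{M\kappa^3}{\lambda^2}.$$

*Proof.* Put $u_{M+1}=u_M$ and $\Psi_k=N_k(u_{k+1})-\Phi_k$. We have $|\Psi_k|\le C\lambda$, and $N_k$ is $(\Lambda+2)$-Lipschitz. Both $\lambda/s^3$ and $\gamma^2$ are at most $\kappa^3/\lambda^2$.

Subtract the inequality of Lemma 2 from that of Lemma 3 with $u=u_k$. The terms $m_k$ cancel. For every $\hat p$ with $\|\hat p\|\le1$,
$$\underbrace{\int\langle\Delta_k,y_k-u_k\rangle\,d\nu_k}_{I_1(k)}\le\Psi_{k-1}-\Psi_k+\underbrace{\frac{\|w_k-\hat p\|^2}{2\lambda}+\frac12\langle H_k,K_k-\hat p\hat p^\top\rangle}_{I_2(k)}+C\Big(\lambda\|u_{k+1}-u_k\|+\frac{\kappa^3}{\lambda^2}+\frac\lambda T\Big).\tag{6}$$
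The objects $\nu_k,H_k,b_k,y_k$ are fixed under $\mathbb E_k$. By Lemma 4, $\|H_k\|_F\le C(d+\ell)/\lambda$.

*Case (i).* Let $q,q'$ be the conditional means of $v_k,v_k'$, and choose $\hat p=(q+q')/2$. By independence,
$$\mathbb E_kK_k-\hat p\hat p^\top=-\tfrac14(q-q')(q-q')^\top .$$
This matrix has Frobenius norm at most $\delta^2$. Also $\mathbb E_k\|w_k-\hat p\|^2\le\tau^2+\delta^2$. Thus $\mathbb E_kI_2(k)\le C\mathcal V/\lambda$.

For each $\theta$, independence also gives $\mathbb E_k\Delta_k(\theta)=p_k-c'q-cq'$ for some $c,c'\in[-\gamma,\gamma]$. Since $\|y_k-u_k\|\le19$,
$$\mathbb E_kI_1(k)\ge a_k-2\gamma|a_k|-38\gamma\delta\ge a_k-2\gamma|a_k|-C\mathcal V/\lambda .$$

*Case (ii).* Choose $\hat p=p_k$. Now $\mathbb E_kK_k-p_kp_k^\top$ is the conditional covariance of $w_k$, whose Frobenius norm is at most $\tau^2$. Again $\mathbb E_kI_2(k)\le C\mathcal V/\lambda$.

Fix $\theta\in\Theta^+$, and let $\psi(w)=[\langle w,\theta-b_k\rangle/(4s^2)]_\gamma$. This function is Lipschitz with constant $C\lambda/s^2=C(d+\ell)/\lambda$. We have
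$$\mathbb E_k\Delta_k(\theta)=\big(1-2\mathbb E_k\psi(w_k)\big)p_k-2\,\mathbb E_k\big[(\psi(w_k)-\psi(p_k))(w_k-p_k)\big].$$
The last term has norm at most $C\mathcal V/\lambda$. So again $\mathbb E_kI_1(k)\ge a_k-2\gamma|a_k|-C\mathcal V/\lambda$.

In both cases, take expectations in (6) and sum over $k$. □

**Lemma 2.** *For all inputs and every $\hat p$ with $\|\hat p\|\le1$,*
$$\Phi_k+m_k\ge\Phi_{k-1}-\frac{\|w_k-\hat p\|^2}{2\lambda}-\frac12\langle H_k,K_k-\hat p\hat p^\top\rangle-C\lambda\Big(\frac1{s^3}+\frac1T\Big).$$

*Proof.* We drop the index $k$ except on $V$ and $\Phi$. Put $b'=b+\hat p-w$ and $\theta=b'+sZ$. Expectations in this proof are over $Z$. By definition,
$$\Phi_k\ge\mathbb EV_k(\theta)-\frac{\|b'\|^2}{2\lambda}.\tag{7}$$

First we remove the truncation in $V_k$. Except with probability $e^{-\ell}\le1/T$, we have $s\|Z\|\le s(\sqrt d+\sqrt{2\ell})\le2\lambda$, and then $\theta\in\Theta$. On $\Theta$,
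$$V_k\ge U-m-e^{U-m-3\Lambda}.$$
The density of $\theta$ is at most $(2\pi s^2)^{-d/2}$. This is at most $e^{\Lambda^2/(2s^2)}/|\Theta|$, because $\Pr(sZ\in\Theta)\le1$. By the definition of $m$,
$$\mathbb E\big[\mathbf 1_\Theta(\theta)\,e^{U(\theta)-m-3\Lambda}\big]\le e^{\Lambda^2/(2s^2)-3\Lambda}\le e^{(365-648)(d+\ell)}\le\frac1T .$$
Hence
$$\mathbb EV_k(\theta)\ge\mathbb EU(\theta)-m-\frac{C\lambda}T.\tag{8}$$

Next we remove the truncation in $\Delta$. Let $\Delta^0(\theta)=w-K(\theta-b)/(2s^2)$. Then $\Delta(\theta)=\Delta^0(\theta)$ unless $|\langle v,\theta-b\rangle|$ or $|\langle v',\theta-b\rangle|$ exceeds $4s\sqrt\ell$. That requires $|\langle v,Z\rangle|$ or $|\langle v',Z\rangle|$ to exceed $3\sqrt\ell$, which has probability at most $T^{-2}$. Since $\mathbb E\|\Delta^0(\theta)\|^2\le C$, the Cauchy–Schwarz inequality gives $\mathbb E\|\Delta(\theta)-\Delta^0(\theta)\|\le C/T$.

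Put $\mu=\hat p-K(\hat p-w)/(2s^2)$, so that $\|\mu-\hat p\|\le s^{-2}$. Direct substitution gives
$$\theta+\Delta^0(\theta)=b+\mu+\Big(sI-\frac K{2s}\Big)Z,\qquad \mathbb E\Delta^0(\theta)=\mu-(b'-b).$$
Therefore
$$\begin{aligned}
\mathbb EU(\theta)&\ge\mathbb EV_{k-1}\big(\theta+\Delta^0(\theta)\big)-\langle\mu,y\rangle+\langle b'-b,y\rangle-\frac{C\lambda}T\\
&\overset{①}{\ge}\bar V_{k-1}(b)+\langle b'-b,y\rangle+\frac12\langle H,\hat p\hat p^\top-K\rangle-C\lambda\Big(\frac1{s^3}+\frac1T\Big).
\end{aligned}\tag{9}$$
① uses Lemma 4 and $\nabla\bar V_{k-1}(b)=y$. It also replaces $\mu\mu^\top$ by $\hat p\hat p^\top$, at a cost of at most $C\lambda/s^4$.

Finally, since $y=b/\lambda$,
$$\frac{\|b'\|^2}{2\lambda}=\frac{\|b\|^2}{2\lambda}+\langle b'-b,y\rangle+\frac{\|w-\hat p\|^2}{2\lambda}.$$
Combine this with (7), (8), (9) and $\Phi_{k-1}=\bar V_{k-1}(b)-\|b\|^2/(2\lambda)$. □

**Lemma 3.** *Let $\|u\|\le1$, and let $\nu_k$ be the probability measure on $\Theta^+$ with density proportional to $e^{V_{k-1}(\theta)-\langle\theta,u\rangle}$. For all inputs,*
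$$N_k(u)+m_k\le N_{k-1}(u)-\int\langle\Delta_k,y_k-u\rangle\,d\nu_k+C\Big(\gamma^2+\frac1T\Big).$$

*Proof.* We drop the index $k$ except on $V$ and $N$. Define
$$J=\frac1{|\Theta|}\int_\Theta e^{U(\theta)-m-\langle\theta,u\rangle}d\theta .$$
The definition of $m$ gives $J\ge e^{-\Lambda}$. Since $e^{V_k}\le\mathbf 1_\Theta e^{U-m}+e^{-3\Lambda}$,
$$e^{N_k(u)}\le J+e^{3-2\Lambda}\le J\big(1+e^{3-\Lambda}\big)\le J\Big(1+\frac1T\Big).\tag{10}$$

Substitute $\omega=\theta+\Delta(\theta)$. The map $\Delta$ is $1/(2s^2)$-Lipschitz, and its derivative has rank at most two wherever it exists. So $\theta\mapsto\omega$ is injective and Lipschitz, and maps $\Theta$ into $\Theta^+$. Its Jacobian is at least $(1-1/(2s^2))^2$ almost everywhere. Moreover,
$$\begin{aligned}
U(\theta)-\langle\theta,u\rangle&=V_{k-1}(\omega)-\langle\omega,u\rangle-\langle\Delta(\theta),y-u\rangle\\
&\le V_{k-1}(\omega)-\langle\omega,u\rangle-\langle\Delta(\omega),y-u\rangle+\frac{19}{s^2}.
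\end{aligned}$$
The change of variables gives
$$\begin{aligned}
\log J+m&\le N_{k-1}(u)+\log\int e^{-\langle\Delta,y-u\rangle}d\nu+\frac C{s^2}\\
&\overset{①}{\le}N_{k-1}(u)-\int\langle\Delta,y-u\rangle\,d\nu+C\gamma^2 .
\end{aligned}$$
① uses $s^{-2}\le\gamma^2$ and Hoeffding's lemma, since $\langle\Delta(\cdot),y-u\rangle$ takes values in an interval of length $76\gamma$. Together with (10), this proves the lemma. □

**Lemma 4.** *Let $V$ be measurable with $|V|\le3\Lambda$, and let $\bar V(b)=\mathbb EV(b+sZ)$. Then $\|\nabla^2\bar V(b)\|_F\le C\lambda/s^2$. Moreover, let $\|\mu\|\le2$, and let $K$ be symmetric with rank at most two and operator norm at most one. Then*
$$\Big|\mathbb EV\Big(b+\mu+\Big(sI-\frac K{2s}\Big)Z\Big)-\bar V(b)-\langle\nabla\bar V(b),\mu\rangle-\frac12\langle\nabla^2\bar V(b),\mu\mu^\top-K\rangle\Big|\le\frac{C\lambda}{s^3}.$$

*Proof.* Differentiating the Gaussian density gives
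$$\nabla\bar V(b)=\frac1s\,\mathbb E\big[V(b+sZ)Z\big],\qquad\nabla^2\bar V(b)=\frac1{s^2}\,\mathbb E\big[V(b+sZ)(ZZ^\top-I)\big].$$
For symmetric $S$, we have $\mathbb E\langle ZZ^\top-I,S\rangle^2=2\|S\|_F^2$. The first claim follows by the Cauchy–Schwarz inequality.

For $0\le\epsilon\le1/8$, let $R_\epsilon$ be the density of $\epsilon\mu+(I-\epsilon^2K/2)Z$ relative to the law of $Z$. Explicitly,
$$\log R_\epsilon(\zeta)=\tfrac12\|\zeta\|^2-\tfrac12\big\|(I-\epsilon^2K/2)^{-1}(\zeta-\epsilon\mu)\big\|^2-\log\det(I-\epsilon^2K/2).$$
This depends only on the projection of $\zeta$ onto the span of $\mu$ and the range of $K$, which has dimension at most three.

Thus $\partial_\epsilon^3R_\epsilon$ equals $R_\epsilon$ times a polynomial of degree at most six in at most three coordinates, with universally bounded coefficients. It follows that $\mathbb E|\partial^3_\epsilon R_\epsilon(Z)|\le C$. Taylor's formula at $\epsilon=0$ gives
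$$\mathbb E\Big|R_\epsilon(Z)-1-\epsilon\langle Z,\mu\rangle-\frac{\epsilon^2}2\langle ZZ^\top-I,\mu\mu^\top-K\rangle\Big|\le C\epsilon^3 .$$
Take $\epsilon=1/s$ and integrate against the bounded function $V(b+sZ)$. □

**Lemma 5** (Bernstein form of Theorem 3.4 in [Pinelis, 1994])**.** *Let $X_1,\dots,X_M$ be martingale differences in a Hilbert space. Suppose that, almost surely, $\|X_k\|\le a$ for every $k$ and the conditional second moments of the $X_k$ sum to at most $b^2$. Then, for every $r>0$,*
$$\Pr\Big(\max_{k\le M}\Big\|\sum_{j\le k}X_j\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2b^2+2ar/3}\Big).$$

## References

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, and D. Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

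A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR*, 2012.

[DOO] Decentralized Online Optimization. Manuscript, December 23, 2018.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

K. K. Patel, L. Wang, A. Saha, and N. Srebro. Federated online and bandit convex optimization. arXiv:2311.17586, 2023.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

S. Sachs, H. Hadiji, T. van Erven, and C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. *NeurIPS*, 2022.

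S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.

T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.

M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

T. Yang, L. Zhang, R. Jin, and J. Yi. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. *ICML*, 2016.

Y. Zhao, C. Yu, P. Zhao, H. Tang, S. Qiu, and J. Liu. Decentralized online learning: Take benefits from others' data without sharing your own to track global trend. arXiv:1901.10593, 2019.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
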